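# A Schoenberg Theorem for Semi-Supervised Kernels and a Converse to Co-Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

The co-regularization kernel of Sindhwani and Rosenberg is a *formula*: its value at two points is computed from the base kernels on those points and on the training inputs. It is also *monotone*: enlarging a base hypothesis class never removes a hypothesis from the result. We determine all monotone formulas, for any number of views and with no continuity assumed. They are the power series in the Nyström residuals whose coefficient kernels satisfy an explicit differential inequality. This extends the classical theorem on entrywise functions of kernels to data-dependent kernels. As a consequence, a monotone formula that simply adds the base kernels at points unrelated to the data must be a co-regularization, with a penalty that may depend on the Gram matrices. We also prove that the co-regularization kernel is the least monotone extension of its own Gram matrix, so that all monotone extensions make the same out-of-sample predictions. Some familiar transductive kernels have no such extension.

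## 1. Introduction

Many semi-supervised kernel methods work in two stages. The training inputs $U=\{x_1,\dots,x_n\}$ are first used to turn one or more base kernels into a new kernel, which is then handed to a supervised learner. In co-regularization (Sindhwani & Rosenberg, 2008), kernels $k^1,k^2$ give rise to the norm

$$\|f\|^2=\min_{f=f^1+f^2}\ \gamma_1\|f^1\|_{k^1}^2+\gamma_2\|f^2\|_{k^2}^2+\mu\sum_{x\in U}\big(f^1(x)-f^2(x)\big)^2. \tag{1}$$

Its reproducing kernel is

$$\tilde k(x,z)=s(x,z)-\mu\, d_x^T(I+\mu S)^{-1}d_z, \tag{2}$$

where $s=\gamma_1^{-1}k^1+\gamma_2^{-1}k^2$, $S$ is the Gram matrix of $s$ on $U$, and $d_x=\gamma_1^{-1}k^1_{Ux}-\gamma_2^{-1}k^2_{Ux}$.

Each equation displays a useful property. By Eqn. 2, $\tilde k(x,z)$ needs only the base kernels on $U\cup\{x,z\}$, which is what permits prediction at unseen points. By Eqn. 1, adding a feature to either view can only enlarge the unit ball. *Which other formulas have these two properties? In particular, could another one agree with Eqn. 2 on the training inputs and predict differently elsewhere?*

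Further examples are known. They come from manifold regularization (Sindhwani et al., 2005) and from quadratic penalties on several views (Rosenberg et al., 2009; see also Minh et al., 2016). Out-of-sample formulas for other transductive methods appear in (Bengio et al., 2004; Jain et al., 2010). These works start from an algorithm and derive its kernel. A complete list of formulas is known when there is no sample: the entrywise functions that map kernels to kernels are the power series with nonnegative coefficients (Schoenberg, 1942; FitzGerald et al., 1995). All of these are monotone (see Hiai, 2009).

Our main result, Theorem 2.2, gives the complete list in the presence of a sample. In Section 3 we deduce that the quadratic penalty, its sign, and its dependence on the disagreement between views all follow from conditions that mention no optimization problem. In Section 4 we answer the second question: once there are more training inputs than views, no other predictions are possible.

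Our aim resembles that of converse representer theorems (Argyriou et al., 2009), which characterize regularizers on a given space. Monotone operations on operators have been classified under a transformer inequality (Kubo & Ando, 1980), and under preservation of order in both directions (Mori & Šemrl, 2020). We assume neither. The rigidity here comes from having to serve arbitrary test points. To our knowledge, data-dependent formulas have not been classified before.

## 2. Monotone Kernel Formulas

Kernels are real, symmetric and positive semidefinite. We write $k\preceq k'$ when $k'-k$ is a kernel, and $M[y]=y^TMy$. We set $\|f\|_k=\infty$ for $f$ outside the RKHS of $k$. Four standard facts will be used (Aronszajn, 1950).

- **(a)** $k\preceq k'$ if and only if $\|\cdot\|_{k'}\le\|\cdot\|_k$.
- **(b)** If $k=\sum_jk_j$ converges pointwise, then $\|f\|_k^2=\min\{\sum_j\|f_j\|_{k_j}^2: f=\sum_jf_j\}$.
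- **(c)** For the kernel $k(\pi(\cdot),\pi(\cdot))$, the norm of $f$ is $\min\{\|g\|_k:g\circ\pi=f\}$.
- **(d)** RKHS norms are lower semicontinuous under pointwise convergence.

Fix the number $m$ of views and the set $U$ of all training inputs, labeled or not. An *input* consists of a set $\mathcal X\supseteq U$ and kernels $k=(k^1,\dots,k^m)$ on $\mathcal X$ whose Gram matrices $A=(A_1,\dots,A_m)$ on $U$ are invertible. Tuples are ordered componentwise. Points outside $U$ are *test points*.

**Definition 2.1 (Formula).** *A formula defines $\tilde k(x,z)$, for every input and all $x,z\in\mathcal X$, as a fixed function of the $m$ Gram matrices of the list $(x_1,\dots,x_n,x,z)$. It is a monotone formula if it satisfies the following two conditions.*

**Condition 1.** For every input, $\tilde k$ is a kernel.

**Condition 2.** If $k\preceq k'$, then $\tilde k\preceq\tilde k'$.

The function need not be measurable. It may depend on $U$ in any way, for instance through a fixed graph Laplacian. It sees $x$ only through the base kernels, so a test point that duplicates $x_j$ is treated exactly as $x_j$.

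Condition 2 is a real restriction; cosine normalization violates it. Some restriction is needed, because Condition 1 alone allows any Gram matrix on $U$ to be extended by an arbitrary interpolation scheme.

### 2.1. The Classification

Define the Nyström coordinates and residuals of view $i$ by

$$\xi^i_x=A_i^{-1}k^i_{Ux},\qquad r^i(x,z)=k^i(x,z)-(\xi^i_x)^TA_i\,\xi^i_z. \tag{3}$$

Put $\xi_x=(\xi^1_x,\dots,\xi^m_x)\in\mathbb R^{mn}$ and $r=(r^1,\dots,r^m)$. On the sample, $\xi_{x_j}=(e_j,\dots,e_j)$ and $r(x_j,\cdot)=0$. Each $r^i$ is a kernel. Conversely, solving Eqn. 3 for $k^i$ shows that any coordinates and any residual kernels can be prescribed on the test points.

We say that $A'$ arises from $A$ by the *step* $(i,c)$, with $c\in\mathbb R^n$, if

$$(A_i')^{-1}=A_i^{-1}-cc^T\succ0$$

and the other matrices are unchanged. Every $A'\succeq A$ is reached in finitely many steps. Let $\partial_{i,c}$ denote differentiation in $\xi^i$ along $c$, and let $\delta_i\in\mathbb N^m$ be the $i$th unit multi-index. A function is *entire* if it is the sum of an everywhere absolutely convergent power series.

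**Theorem 2.2.** *The monotone formulas are exactly the series*

$$\tilde k(x,z)=\sum_{\alpha\in\mathbb N^m}\kappa^A_\alpha(\xi_x,\xi_z)\,\frac{r(x,z)^\alpha}{\alpha!}, \tag{4}$$

*absolutely convergent for all values of $\xi_x,\xi_z$ and $r(x,z)$, whose coefficients have the following properties.*

1. *Each $\kappa^A_\alpha$ is a kernel on $\mathbb R^{mn}$ whose RKHS $\mathcal H^A_\alpha$ consists of entire functions.*
2. *For every step $(i,c)$ from $A$ to $A'$, every $\alpha$, and every $g\in\mathcal H^A_\alpha$, the norms of these spaces satisfy*

$$\sum_{j\ge0}\frac1{j!}\,\big\|\partial_{i,c}^{\,j}\,g\big\|^2_{A',\,\alpha+j\delta_i}\ \le\ \|g\|^2_{A,\alpha}. \tag{5}$$

The proof is in Appendix A.

As an example, take $m=1$ and $\tilde k=e^k$. Then $\kappa^A_\alpha(\xi,\zeta)=e^{\xi^TA\zeta}$, and $g(\xi)=e^{p\cdot\xi}$ has squared norm $e^{A^{-1}[p]}$. For this $g$, Eqn. 5 holds with equality.

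### 2.2. The Far Field

The *far field* of a monotone formula is

$$\Phi_A(\rho)=\sum_\alpha\kappa^A_\alpha(0,0)\,\frac{\rho^\alpha}{\alpha!},\qquad\rho\in\mathbb R^m.$$

This is the entrywise rule that the formula applies to points orthogonal to the sample in every view. For Eqn. 2 it is $\rho_1/\gamma_1+\rho_2/\gamma_2$.

The term $j=0$ of Eqn. 5 shows that

$$\kappa^A_\alpha\preceq\kappa^{A'}_\alpha\quad\text{whenever }A\preceq A'. \tag{6}$$

Hence the coefficients of $\Phi_A$ are nonnegative and nondecreasing in $A$.

## 3. Complexity Reduction and a Converse to Co-Regularization

The far field describes only points on which the sample carries no information. We now show that it controls the formula everywhere.

### 3.1. Unlabeled Data Can Only Reduce Complexity

**Condition 3.** The far field $\Phi_A=\Phi$ does not depend on $A$.

**Theorem 3.1.** *Every monotone formula satisfies, for each $t>1$,*

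$$\tilde k\preceq\Phi_{tA}\Big(\frac t{t-1}\,k\Big), \tag{7}$$

*where the series is applied entrywise. Under Condition 3,*

$$\Phi(r)\preceq\tilde k\preceq\Phi(k).$$

*Proof.* We may adjoin duplicates of the sample points, so it suffices to work on a finite set $Y$ of test points.

Let $u=\sqrt{t-1}$ on $U$ and $u=-1/\sqrt{t-1}$ on $Y$. As in the usual pinching inequality, the input $k'(x,z)=(1+u(x)u(z))\,k(x,z)$ dominates $k$. It equals $tA$ on $U\times U$, zero on $U\times Y$, and $\frac t{t-1}k$ on $Y\times Y$. Condition 2 gives Eqn. 7. Under Condition 3, letting $t\to\infty$ gives the upper bound.

For the lower bound, replace each $r^i$ by $r^i+\eta I$ on $Y$, keeping $A$ and $\xi$. The new kernel minus $0\oplus r^i$ is positive definite on $U\cup Y$. So the new input dominates $(\epsilon A_i\oplus r^i)_i$ for small $\epsilon$, and the output of the latter on $Y$ is $\Phi(r)$. Let $\eta\to0$ in Eqn. 4. □

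Under Condition 3, each ball of $\tilde k$ therefore lies inside the corresponding ball of the data-independent kernel $\Phi(k)$. Its Rademacher complexity is no larger, and neither is any eigenvalue of any of its Gram matrices. The complexity reduction computed for Eqn. 2 in (Sindhwani & Rosenberg, 2008) is thus one instance of a general fact.

**Corollary 3.2.** *If every $\Phi_A$ has degree at most $d$, then $\kappa^A_\alpha=0$ for $|\alpha|>d$. For $|\alpha|\le d$, the space $\mathcal H^A_\alpha$ consists of polynomials of degree at most $d-|\alpha|$.*

*Proof.* Fix $\xi_x$ and let every $r^i(x,x)$ equal $\rho\to\infty$. By Eqn. 7, $\tilde k(x,x)=O(\rho^d)$. All terms of Eqn. 4 are nonnegative, so $\kappa^A_\alpha(\xi_x,\xi_x)=0$ for $|\alpha|>d$.

By Eqn. 5, a partial derivative in view $i$ maps $\mathcal H^A_\alpha$ into some $\mathcal H^{A'}_{\alpha+\delta_i}$. Hence all derivatives of order $d+1-|\alpha|$ vanish. □

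### 3.2. Linear Far Fields

A *penalty* is a function $\mathbb R^{mn}\to[0,\infty]$ that is a quadratic form on some subspace and is infinite outside it. Infinite values express hard constraints. A family of penalties $Q_A$ is *decreasing* if $Q_{A'}\le Q_A$ whenever $A\preceq A'$.

Fix weights $w_i\ge0$ and put $\gamma_i=1/w_i$, with the convention $\infty\cdot0=0$.

**Theorem 3.3.** *The following are equivalent.*

1. *$\tilde k$ is a monotone formula, and $\tilde k(x,x)=\sum_iw_ik^i(x,x)$ whenever $k^1_{Ux}=\dots=k^m_{Ux}=0$.*
2. *There is a decreasing family of penalties such that, for every input,*

$$\|f\|^2_{\tilde k}=\min_{f=f^1+\dots+f^m}\ \sum_i\gamma_i\|f^i\|^2_{k^i}+Q_A\big(f^1|_U,\dots,f^m|_U\big). \tag{8}$$

*Proof.* We first find the kernel of Eqn. 8. For $a=(a_1,\dots,a_m)\in\mathbb R^{mn}$, let $g_a(\xi)=\sum_ia_i\cdot\xi^i$. A function in view $i$ splits as $f^i(x)=a_i\cdot\xi^i_x+f^i_\perp(x)$, where $a_i=f^i|_U$, and

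$$\|f^i\|^2_{k^i}=A_i^{-1}[a_i]+\|f^i_\perp\|^2_{r^i}.$$

By (b) and (c), Eqn. 8 is therefore the squared norm for the kernel

$$\kappa^A_0(\xi_x,\xi_z)+\sum_iw_ir^i(x,z), \tag{9}$$

where $\kappa^A_0$ is the kernel of the space of linear functions with

$$\|g_a\|^2_{A,0}=\sum_i\gamma_iA_i^{-1}[a_i]+Q_A(a). \tag{10}$$

Assume statement 2. Eqn. 9 is a formula with the required far field. It is monotone by (a), because every term of Eqn. 8 decreases as the base kernels grow.

Assume statement 1. Then $\Phi_A(\rho)=\sum_iw_i\rho_i$ on $[0,\infty)^m$, and hence everywhere. By Corollary 3.2, only terms with $|\alpha|\le1$ occur. The space $\mathcal H^A_{\delta_i}$ consists of constants, so $\kappa^A_{\delta_i}\equiv w_i$. The space $\mathcal H^A_0$ consists of affine functions, which are linear because $\kappa^A_0(0,0)=0$. Thus $\tilde k$ has the form of Eqn. 9.

For $\alpha=0$, Eqn. 5 now reads

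$$\|g_a\|^2_{A',0}+\gamma_i(c\cdot a_i)^2\le\|g_a\|^2_{A,0}. \tag{11}$$

In particular, if $g_a\in\mathcal H^A_0$ and $w_i=0$, then $a_i=0$. Define $Q_A(a)$ by Eqn. 10 when $g_a\in\mathcal H^A_0$, and as $\infty$ otherwise. Eqn. 11 says that $Q_{A'}\le Q_A$ for each step, so the family is decreasing. Finally, if $Q_A(a)$ is finite, then

$$Q_A(a)\ge Q_{tA}(a)\ge-\frac1t\sum_i\gamma_iA_i^{-1}[a_i]\qquad\text{for all }t>1.$$

Hence $Q_A\ge0$. □

For a fixed finite penalty, the kernel of Eqn. 8 is the multi-view point cloud kernel of (Rosenberg et al., 2009). What is new is the implication from 1 to 2.

### 3.3. Why the Penalty Measures Disagreement

Call a formula *unanimous* if it returns $k$ whenever all base kernels equal $k$. Eqn. 2 is unanimous for $\gamma_1=\gamma_2=2$.

**Corollary 3.4.** *The unanimous monotone formulas are exactly those of Eqn. 8 in which $\sum_iw_i=1$ and $Q_A(w_1y,\dots,w_my)=0$ for all $A$ and all $y\in\mathbb R^n$.*

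*Proof.* Suppose the formula is unanimous. If $A=(B,\dots,B)$, then $\Phi_A(\rho,\dots,\rho)=\rho$, so $\Phi_A$ is linear with coefficients summing to one. Any two tuples lie between two tuples of this kind. Since the coefficients are nondecreasing in $A$, all the far fields coincide, and Theorem 3.3 applies.

On $\mathcal X=U$, unanimity gives

$$B^{-1}[y]=\min_{\sum_ia_i=y}\ \sum_i\gamma_iB^{-1}[a_i]+Q_{(B,\dots,B)}(a).$$

The first sum alone has minimum $B^{-1}[y]$, attained only at $a_i=w_iy$. So the penalty vanishes there. Every $A$ dominates some $(B,\dots,B)$, so $Q_A$ vanishes there too.

Conversely, for such a penalty and equal base kernels, $f^i=w_if$ attains the minimum in Eqn. 8, with value $\|f\|_k^2$. □

Write $f^i=w_ih^i$. The prediction is then a weighted average of one function $h^i$ per view, and the penalty depends only on the differences $h^i-h^j$ on $U$.

Dependence of the penalty on $A$ produces further examples. Let $A_1\#A_2$ be the matrix geometric mean, which is monotone (Kubo & Ando, 1980). The choice $w_1=w_2=\frac12$ and $Q_A(a)=(A_1\#A_2)^{-1}[a_1-a_2]$ gives

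$$\tilde k(x,z)=\tfrac12\Big[k^1(x,z)+k^2(x,z)-(k^1_{Ux}-k^2_{Ux})^T\big(A_1+A_2+2(A_1\#A_2)\big)^{-1}(k^1_{Uz}-k^2_{Uz})\Big].$$

Diagonalizing $A_1$ and $A_2$ by a common congruence shows that its Gram matrix on $U$ is exactly $A_1\#A_2$.

## 4. Out-of-Sample Extension

A *transductive rule* maps each tuple $A$ to a positive semidefinite $n\times n$ matrix $T(A)$. An *extension* of $T$ is a monotone formula whose Gram matrix on $U$ is always $T(A)$. By the representer theorem, a learner using the extension outputs $\sum_jb_j\tilde k(x_j,\cdot)$, with coefficients computed from $T(A)$ and the labels. Two extensions that agree on $U\times\mathcal X$ thus make the same predictions.

### 4.1. Co-Regularization Determines Its Predictions

Fix $\gamma_i\in(0,\infty)$ and a positive semidefinite $mn\times mn$ matrix $Q$. Let $k^\circ$ be the formula of Eqn. 8 with the fixed penalty $Q[\cdot]$. This covers manifold regularization and Eqn. 2, with agreement imposed on any subset of $U$.

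**Theorem 4.1.** *Let $n>m$, and let $\tilde k$ be any monotone formula that always agrees with $k^\circ$ on $U\times U$. Then $\tilde k\succeq k^\circ$, and $\tilde k=k^\circ$ on $U\times\mathcal X$. If the two formulas also have the same far field, then $\tilde k=k^\circ$.*

The first assertion assumes nothing about the degree or far field of $\tilde k$. Extensions other than $k^\circ$ do exist, such as $k^\circ+(r^1)^2$. Some hypothesis on $n$ is needed: for $n=m=1$, the formulas $k(x,z)$ and $k(x_1,x_1)$ extend the same rule and predict differently.

For the proof, put $N_A=\operatorname{diag}(\gamma_iA_i^{-1})+Q$ and

$$\tau_A(y)=\min\Big\{N_A[a]:\sum_ia_i=y\Big\}.$$

The minimizer $(L_{A,1}y,\dots,L_{A,m}y)$ is linear in $y$ and rational in $A$. Call $a$ *optimal at $A$* if it is the minimizer for $y=\sum_ia_i$. This holds exactly when the $m$ blocks of $N_Aa$ are equal.

**Lemma 4.2.** *Let $a_1,\dots,a_m$ be linearly independent. For every $A$ and $\epsilon>0$ there is $B\preceq A$ such that $a$ is optimal at $B$ and $N_B[a]=N_A[a]+m\epsilon$.*

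*Proof.* Let $z_i$ be the blocks of $N_Aa$. By independence, there is $\lambda\in\mathbb R^n$ with $(\lambda-z_i)\cdot a_i=\epsilon$ for all $i$. Set

$$B_i^{-1}=A_i^{-1}+\frac{(\lambda-z_i)(\lambda-z_i)^T}{\gamma_i\epsilon}.$$

Every block of $N_Ba$ equals $\lambda$, and each view adds $\epsilon$ to the quadratic form. □

*Proof of Theorem 4.1.* Expand $\tilde k$ as in Theorem 2.2. The residuals vanish on $U$, so by (c) each $y\in\mathbb R^n$ has a unique interpolant $h_{A,y}\in\mathcal H^A_0$ of least norm at the points $\xi_{x_j}$. It is linear in $y$. Since the Gram matrices of $\tilde k$ and $k^\circ$ agree, $\|h_{A,y}\|^2_{A,0}=\tau_A(y)$.

**The interpolants are linear.** Let $a$ be optimal at $A$ with sum $y$. We claim that

$$h_{A,y}=g_a. \tag{12}$$

Take a step $(i,c)$ from $A$ to $A'$ with $c\perp a_i$. Then $N_{A'}a=N_Aa$, so $\tau_{A'}(y)=\tau_A(y)$. The points $\xi_{x_j}$ do not depend on $A$, and therefore

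$$\|h_{A,y}\|^2_{A',0}\ge\tau_{A'}(y)=\|h_{A,y}\|^2_{A,0}.$$

Eqn. 5 forces $\partial_{i,c}h_{A,y}=0$. Every small $c\perp a_i$ is allowed, so the gradient $\nabla_ih_{A,y}(\xi)$ in view $i$ is a multiple of $L_{A,i}y$.

Call $A$ *generic* if every $L_{A,i}$ is invertible and, for some $y_0$, the vectors $\mathbf 1,L_{A,1}y_0,\dots,L_{A,m}y_0$ are independent. The first property holds at $A_i=\epsilon I$ for small $\epsilon$, since then $L_{A,i}\to(w_i/\sum_jw_j)I$. The second holds at some $A$ by Lemma 4.2, because $n>m$. By rationality, generic tuples are dense.

Let $A$ be generic. For fixed $\xi$, every nonzero vector is an eigenvector of the linear map $y\mapsto L_{A,i}^{-1}\nabla_ih_{A,y}(\xi)$. Hence $\nabla_ih_{A,y}=\theta_i(\xi)L_{A,i}y$ for smooth scalar functions $\theta_i$. Equality of mixed partial derivatives gives

$$(L_{A,i}y)(\nabla_j\theta_i)^T=(\nabla_i\theta_j)(L_{A,j}y)^T\qquad\text{for all }y.$$

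If $\nabla_j\theta_i\ne0$ somewhere, this confines the range of $L_{A,i}$ to a line, which is impossible as $n\ge2$. So the $\theta_i$ are constant. The interpolation conditions become

$$h_{A,y}(0)\,\mathbf 1+\sum_i(\theta_i-1)L_{A,i}y=0.$$

Taking $y=y_0$ gives $\theta_i=1$, and then $h_{A,y}(0)=0$ for all $y$. This proves Eqn. 12 for generic $A$.

For arbitrary $A$, take generic $B\preceq A$ with $B\to A$. Then $h_{B,y}\to g_a$ pointwise, and $\|h_{B,y}\|^2_{A,0}\le\tau_B(y)$ by Eqn. 6. By (d), $\|g_a\|^2_{A,0}\le\tau_A(y)$. As $g_a$ interpolates $y$, Eqn. 12 follows.

**Domination.** Let $a$ have independent blocks, and take $B$ from Lemma 4.2. By Eqns. 6 and 12,

$$\|g_a\|^2_{A,0}\le\|g_a\|^2_{B,0}=N_A[a]+m\epsilon.$$

Such $a$ are dense, so (d) yields

$$\|g_a\|^2_{A,0}\le N_A[a]\qquad\text{for all }a\text{ and }A. \tag{13}$$

For any $c$ there is a step $(i,c)$ that ends at $A$. Applying Eqn. 5 to $g_a$ along this step, with Eqn. 13 at its starting point, gives

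$$(c\cdot a_i)^2\,\|1\|^2_{A,\delta_i}\le N_A[a]+\gamma_i(c\cdot a_i)^2.$$

Letting $c\cdot a_i\to\infty$ shows that $\|1\|^2_{A,\delta_i}\le\gamma_i$.

By (a), $\kappa^A_{\delta_i}$ dominates the constant kernel $w_i$, and $\kappa^A_0$ dominates $\xi^TN_A^{-1}\zeta$. These are the coefficients of $k^\circ$ in Eqn. 9, so $\tilde k-k^\circ$ is a kernel. Its diagonal vanishes on $U$, and hence so do its rows indexed by $U$.

**Equal far fields.** In this case Theorem 3.3 represents $\tilde k$ by decreasing penalties $Q_A$. By Eqns. 10 and 13, $Q_A$ is finite and, viewed as a matrix, satisfies $Q-Q_A\succeq0$. If $a$ is optimal at some $A'\succeq A$, Eqn. 12 gives $Q[a]=Q_{A'}[a]\le Q_A[a]$. Therefore

$$(Q-Q_A)\,N_{A'}^{-1}(\lambda,\dots,\lambda)=0\qquad\text{for all }A'\succeq A\text{ and }\lambda\in\mathbb R^n.$$

This identity is rational in $A'$, so it holds for all $A'$. Put $A'=\epsilon B$, divide by $\epsilon$, and let $\epsilon\to0$. We find that $Q-Q_A$ annihilates $(w_1B_1\lambda,\dots,w_mB_m\lambda)$ for all positive definite $B_i$. These vectors span $\mathbb R^{mn}$, so $Q_A=Q$. □

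### 4.2. Strictly Transductive Kernels

**Proposition 4.3.** *If $T$ has an extension, then $T(\epsilon A)[y]=O(\epsilon)$ as $\epsilon\to0$, for every $A$ and every $y\perp\mathbf 1$.*

*Proof.* For $\epsilon\le1$, Eqn. 7 with $t=2$ and the monotonicity of the coefficients give $T(\epsilon A)\preceq\Phi_{2A}(2\epsilon A)$, with the series applied entrywise. Its constant term is a multiple of $\mathbf 1\mathbf 1^T$, and the remainder is $O(\epsilon)$. □

We give three applications, with $n\ge2$.

**Bayesian co-training.** The kernel of (Yu et al., 2008) is

$$K_c=\Big[\sum_i(A_i+\sigma_i^2I)^{-1}\Big]^{-1},\qquad\sigma_i>0.$$

It satisfies $K_c\succeq\sigma^2I$, where $\sigma^{-2}=\sum_i\sigma_i^{-2}$. By Proposition 4.3 it has no extension.

The white-noise term $\sigma^2I$ is the only obstruction. With $p_i=\sigma^2/\sigma_i^2$ and $\bar h=\sum_ip_ih_i$, we have

$$K_c^{-1}[y]=\min_{h_1,\dots,h_m\in\mathbb R^n}\ \sum_i\Big(A_i^{-1}[h_i]+\sigma_i^{-2}|h_i-\bar h|^2\Big)+\sigma^{-2}|y-\bar h|^2.$$

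Substituting $a_i=p_ih_i$ and using (b) shows that $K_c-\sigma^2I$ is the Gram matrix of a formula $k^\circ$ with $\gamma_i=p_i^{-2}$. For $n>m$, Theorem 4.1 determines its predictions. For equal $\sigma_i$, this matrix is a multiple of the resolvent average of (Bauschke et al., 2010).

**Manifold co-regularization.** Here the second view is a graph kernel that is unavailable at test points. Hold its scaled Gram matrix $B=\gamma_2^{-1}A_2\succ0$ fixed, and regard Eqn. 2 on $U$ as a rule in the ambient view alone. As $A_1\to0$, the rule tends to $B(I+\mu B)^{-1}\succ0$, so it has no extension. Sindhwani & Rosenberg (2008) predict with the ambient component instead of the combined function. Proposition 4.3 shows that no monotone formula in the ambient kernel could have extended the combined kernel.

**Spectral transforms.** Let $m=1$, and let $\varphi:(0,\infty)\to[0,\infty)$ act on eigenvalues.

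**Corollary 4.4.** *The rule $A\mapsto\varphi(A)$ has an extension for every $n$ if and only if*

$$\varphi(t)=\int_{[0,\infty)}\frac t{1+qt}\,d\nu(q)$$

*for a finite positive measure $\nu$.*

*Proof.* Extensions for every $n$ make $\varphi$ operator monotone. By Loewner's theorem (Bhatia, 1997, Ch. V), a nonnegative operator monotone function on $(0,\infty)$ is a nonnegative constant plus such an integral, with $\int(1+q)^{-1}d\nu<\infty$. Proposition 4.3 gives $\varphi(\epsilon)=O(\epsilon)$. So the constant is zero and, by monotone convergence, $\nu$ is finite.

Conversely, Eqn. 8 with $\gamma_1=1$ and penalty $q|a|^2$ has Gram matrix $A(I+qA)^{-1}$, and its kernel is dominated by $k$. Integrate these formulas against $\nu$. □

For instance, $A^{1/2}$ is a monotone transductive rule with no extension, whereas $\log(I+A)$ has one.

## 5. Conclusion

We have classified the monotone formulas that build a kernel from base kernels and a sample. Those with a fixed linear far field are the co-regularizations of Eqn. 8, and unanimity forces their penalty to measure disagreement. For a fixed finite penalty and more training inputs than views, the transductive rule determines every out-of-sample prediction. We have not found a test for extendability stated directly in terms of an arbitrary multi-view rule $T$, and we leave this open.

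## A. Proof of Theorem 2.2

We use the following theorem of (FitzGerald et al., 1995). Suppose that $F:\mathbb R^m\to\mathbb R$, applied entrywise, maps $m$-tuples of positive semidefinite matrices of every size to positive semidefinite matrices. Then $F$ is entire and has nonnegative Taylor coefficients.

We need a version with parameters. Expansions of this type are familiar on spheres (Bachoc & Vallentin, 2008; Berg & Porcu, 2017).

**Lemma A.1.** *Let $\Omega$ be a set and let $F:\Omega\times\Omega\times\mathbb R^m\to\mathbb R$. Suppose that $F(\omega_x,\omega_z,r(x,z))$ is a kernel on $Y$ for every finite set $Y$, every map $\omega:Y\to\Omega$, and all kernels $r^1,\dots,r^m$ on $Y$. Then $F(\omega,\omega',\cdot)$ is entire, and each of its Taylor coefficients is a kernel in $(\omega,\omega')$.*

*Proof.* Fix $\omega_1,\dots,\omega_p\in\Omega$ and $u\in\mathbb R^p$, and put $F_u(\rho)=\sum_{j,l}u_ju_lF(\omega_j,\omega_l,\rho)$. Given kernels $r$ on $Y$, apply the hypothesis to $Y\times\{1,\dots,p\}$, with parameter $\omega_j$ at $(x,j)$ and with $r$ pulled back from $Y$. Testing on vectors $v\otimes u$ shows that $F_u(r)$ is a kernel. So $F_u$ is entire with nonnegative coefficients.

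Every $\rho$ occurs as an off-diagonal value of $r$, so $F$ is symmetric in $\omega,\omega'$. Polarization shows that $F(\omega,\omega',\cdot)$ is entire. The signs of the coefficients of all the $F_u$ then show that its coefficients are kernels. □

**The Series Expansion.** Consider a monotone formula. Its arguments are equivalent to

$$A,\quad\xi_x,\quad\xi_z,\quad r(x,x),\quad r(x,z),\quad r(z,z),$$

and each possible value of these is realized by two distinct test points $x,z$.

Increase $k^i(x,x)$ and change nothing else. The output increases by a kernel, while $\tilde k(z,z)$ is unchanged. Hence $\tilde k(x,z)$ is unchanged. The same holds with $x$ and $z$ exchanged. Any two admissible choices of the diagonal residuals have a common upper bound, so $\tilde k(x,z)$ depends only on $A,\xi_x,\xi_z$ and $r(x,z)$.

Coordinates and residual kernels are arbitrary on test points. Lemma A.1 therefore gives Eqn. 4, with each $\kappa^A_\alpha$ a kernel. Conversely, every such series satisfies Condition 1 by the Schur product theorem. It remains to decide which series satisfy Condition 2.

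**Adding One Feature.** Condition 2 can be checked on finite sets containing $U$, where any increment is a finite sum of rank-one kernels. So it suffices to consider replacing $k^i(x,z)$ by $k^i(x,z)+\psi(x)\psi(z)$. Put

$$v=\psi|_U,\qquad\beta=\sqrt{1+A_i^{-1}[v]},\qquad c=\frac{A_i^{-1}v}\beta,\qquad s_x=\frac{v\cdot\xi^i_x-\psi(x)}\beta.$$

Mark the new quantities with primes. The Sherman–Morrison formula gives

$$(A_i')^{-1}=A_i^{-1}-cc^T,\qquad\xi_x=\xi'_x+s_x\bar c,\qquad r'(x,z)=r(x,z)+s_xs_z\,\delta_i, \tag{14}$$

where $\bar c\in\mathbb R^{mn}$ has $c$ in block $i$ and zeros elsewhere. Every step $(i,c)$ occurs in this way, by taking $v=A_ic/\sqrt{1-A_i[c]}$. For a given step, the pairs $(\xi'_x,s_x)$ and the kernels $r$ can be prescribed freely on test points.

Substitute Eqn. 14 into Eqn. 4 and rearrange, as absolute convergence permits. We obtain

$$\tilde k'(x,z)-\tilde k(x,z)=\sum_\alpha\frac{r(x,z)^\alpha}{\alpha!}\Bigg[\sum_{j\ge0}\kappa^{A'}_{\alpha+j\delta_i}(\xi'_x,\xi'_z)\frac{(s_xs_z)^j}{j!}-\kappa^A_\alpha(\xi'_x+s_x\bar c,\ \xi'_z+s_z\bar c)\Bigg].$$

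Apply Lemma A.1 with $\Omega=\mathbb R^{mn}\times\mathbb R$ in one direction, and the Schur product theorem in the other. Condition 2 holds if and only if, for every step and every $\alpha$,

$$\kappa^A_\alpha(\xi+s\bar c,\ \zeta+t\bar c)\ \preceq\ \sum_{j\ge0}\kappa^{A'}_{\alpha+j\delta_i}(\xi,\zeta)\frac{(st)^j}{j!} \tag{15}$$

as kernels in $(\xi,s)$ and $(\zeta,t)$.

**The Coefficient Spaces Consist of Entire Functions.** Assume Eqn. 15. Take $mn$ successive small steps, $n$ in each view, whose vectors $\bar c_1,\dots,\bar c_{mn}$ form a basis of $\mathbb R^{mn}$. Let $A'$ be the final tuple. Iterating Eqn. 15, setting $\xi=\zeta=0$, and using the multinomial theorem gives

$$\kappa^A_\alpha\Big(\sum_ls_l\bar c_l,\ \sum_lt_l\bar c_l\Big)\preceq(\partial^\alpha\Phi_{A'})(\rho),\qquad\rho_i=\sum_{l\text{ in view }i}s_lt_l.$$

The right side has the form $\sum_\nu b_\nu s^\nu t^\nu$ with $b_\nu\ge0$, and it converges everywhere. By (b), its RKHS consists of series $\sum_\nu u_\nu\sqrt{b_\nu}\,s^\nu$ with $\sum_\nu u_\nu^2<\infty$. These are entire by the Cauchy–Schwarz inequality. By (a), so is every function in $\mathcal H^A_\alpha$.

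**The Norm Inequality.** By (c), the RKHS of the left side of Eqn. 15 consists of the functions $g(\xi+s\bar c)$ with $g\in\mathcal H^A_\alpha$, and their norm is $\|g\|_{A,\alpha}$. By (b) and the uniqueness of power series, the RKHS of the right side consists of the functions

$$\sum_{j\ge0}g_j(\xi)\frac{s^j}{j!},\qquad\text{with squared norm}\qquad\sum_{j\ge0}\frac1{j!}\|g_j\|^2_{A',\,\alpha+j\delta_i}<\infty.$$

For entire $g$, the function $g(\xi+s\bar c)$ has the coefficients $g_j=\partial_{i,c}^{\,j}g$. So when $\mathcal H^A_\alpha$ consists of entire functions, (a) shows that Eqn. 15 is equivalent to Eqn. 5. Together with the preceding paragraph, this proves both directions of the theorem. □
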